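# Fair Restless Bandits with a Fixed Budget: A Poisson Relaxation and Gain Indices under a Random Price

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a Restless Multi-armed Bandit (RMAB), a scheduler activates at most M of N agents in each slot. The asymptotic theory of index policies lets M grow with N, whereas a wireless scheduler often has a single channel. We show that fairness can take the place of a large budget. Suppose that no agent is served in more than a fraction δ of the slots, and that the agents satisfy an ergodicity condition. Then, for every M including M = 1, the achievable region agrees up to a factor $1-O(\delta^{1/4}\log N)$ with an explicit convex set, which we call the Poisson relaxation. Its dual variable is a random price. We give a polynomial-time policy that ranks agents by their gain indices under this price, meets the budget and fairness constraints exactly, and earns a $1-O(\delta^{1/4}\log N)$ fraction of the true optimum. The agents may all differ, and neither indexability nor a global attractor is assumed. In the same regime, the Whittle index and the constant-price gain index can both lose a constant fraction of the optimum.**

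## I. Introduction

A base station may serve hundreds of sensors over one channel. Each sensor has a state that scheduling affects, such as a queue or a battery, and a link that is occasionally very good. The scheduler should exploit these opportunities, account for their future effects, and give every sensor its share of the slots.

This is an RMAB [2] with fairness constraints [1], [10], [11]. RMABs are intractable in general [3], so policies are usually derived from Whittle's relaxation, which replaces the budget by a price. Ornee, Ghosh, Swami, and Shroff [1] learn a Maximum Gain First (MGF) policy in this way. They measure regret through the Lagrangian, on the grounds that it approximates the optimum in large systems, and leave stronger guarantees open. Their experiments use $M=1$, as does other work on index scheduling [12].

The theorems that justify the relaxation, from [4], [5] to the recent [6]–[9], scale $M$ in proportion to $N$. For fixed $M$, there are exact solutions when actions do not affect states [13], and constant-factor approximations for structured arms [14]. Whittle's relaxation need not be tight there. If $M=1$ and each agent independently offers a unit reward with probability $1/N$, its value is 1 while the optimum tends to $1-1/e$.

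We determine what replaces the relaxation, and the index, when the budget stays small. Our contributions are as follows.

- We characterize the achievable region up to a vanishing factor, for every $M$, when all shares are small (Theorem 1). To our knowledge, this is the first asymptotically exact solution of a general class of controlled, heterogeneous RMABs with one channel.
- We show that agents should be ranked by a gain index computed against a random price, whose distribution is common to all agents (Theorem 2).
- We construct an exactly fair policy that is asymptotically optimal against all feasible policies (Theorem 3). It can be learned online (Corollary 1).
- We prove that the Whittle index and the constant-price gain index are not asymptotically optimal in this regime, even when the model is known (Theorem 4).

Several ingredients have precedents. Our constraints are a dynamic form of Border's inequalities [15], whose Poisson version appears in online matching [16]. Bidding against a random price is familiar from mean-field games of auctions and scheduling [17], [18], which study equilibria. Thinning winners to obtain exact marginals is known as attenuation [19], and gradual admission of arms is used in [6], [7]. The main new step is a concentration inequality for Markov chains coupled by a budget (Lemma 5), in the spirit of the read-$k$ bound of [20].

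## II. System Model

Agent $n$ has a state $s=(x,c)$ in a finite set $\mathcal S_n=\mathcal X_n\times\mathcal C_n$. The *persistent state* $x$ may contain a queue, a battery, or a Markov channel. The *fresh state* $c$ models fast fading or a passing opportunity. Given the past, the variables $c_n(t)$ are independent with laws $\nu_n(\cdot|x_n(t))$. The initial persistent states are fixed.

In slot $t$, the scheduler sees all states and chooses actions $a_n(t)\in\{0,1\}$. Agent $n$ earns $r_n(s,a)\ge0$ and draws its next persistent state from $P_n(\cdot|s,a)$, independently of the others. The fresh state does not affect the motion of a passive agent:
$$P_n(\cdot|(x,c),0)=P_n^0(\cdot|x).$$
When each $\mathcal C_n$ is a single point, this is the usual RMAB model.

## III. Problem Formulation: Fair Scheduling with a Fixed Budget

Let OPT be the value of the following problem over all history-dependent randomized policies:
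$$\max_\pi\ \frac1T\,\mathbb E_\pi\sum_{t=1}^T\sum_{n=1}^N r_n(s_n(t),a_n(t))\tag{1}$$
$$\text{s.t. }\ \sum_n a_n(t)\le M\quad\text{for all }t,\tag{2}$$
$$\beta_n\le\frac1T\,\mathbb E_\pi\sum_t a_n(t)\le\delta\quad\text{for all }n.\tag{3}$$

This is the problem of [1] with a cap $\delta\ge1/N$ on the shares. The cap is redundant if $\sum_n\beta_n=M$ and $\max_n\beta_n\le\delta$. By symmetrization, it also costs nothing if every agent belongs to a group of at least $M/\delta$ identical agents.

The *occupancy* of a policy is $\bar y_n(s,a)=T^{-1}\sum_t\Pr(s_n(t)=s,a_n(t)=a)$. Its objective value is $r\cdot\bar y$.

### A. The Poisson Relaxation

Let $\mathcal Y$ consist of the families $y=(y_n)$ of distributions on $\mathcal S_n\times\{0,1\}$ that satisfy
$$\sum_a y_n((x',c'),a)=\nu_n(c'|x')\sum_{s,a}y_n(s,a)P_n(x'|s,a),\tag{4}$$
and whose *shares* $\sum_s y_n(s,1)$ lie in $[\beta_n,\delta]$ and sum to at most $M$. Whittle's relaxation is $V_W=\max_{y\in\mathcal Y}r\cdot y$. Each $y_n$ defines a stationary policy for agent $n$, and we write $y_n(x)$ for its marginal on $\mathcal X_n$.

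For a set $A$ of pairs $(n,s)$, define
$$z_y(A)=\sum_{(n,s)\in A}\sum_a y_n(s,a),\qquad v_y(A)=\sum_{(n,s)\in A}y_n(s,1).$$
These are the mean numbers of agents present in $A$ and served in $A$. Let
$$\varphi(z)=\mathbb E\min\{M,\mathrm{Poi}(z)\},\qquad \psi(z)=\varphi'(z)=\Pr(\mathrm{Poi}(z)<M).$$

**Definition 1.** For $\eta\ge0$, let
$$\mathcal P(\eta)=\{y\in\mathcal Y:\ v_y(A)\le\varphi(z_y(A))+\eta z_y(A)\text{ for all }A\}.\tag{5}$$
The *Poisson relaxation* is $\mathcal P=\mathcal P(\delta)$, with value $V_P=\max_{y\in\mathcal P}r\cdot y$.

The set $\mathcal P$ is convex because $\varphi$ is concave. For $M=1$, we have $\varphi(z)=1-e^{-z}$.

Write $\operatorname{osc}(g)=\max g-\min g$. We need one reference policy under which every agent moves through its persistent states.

**Assumption 1.** We are given $\kappa\ge1$ and $y^0\in\mathcal Y$, with induced kernels $Q_n^0$ on $\mathcal X_n$, such that:

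(a) $y_n^0(x)\ge1/\kappa$ for all $n,x$, and all shares of $y^0$ are at least $N^{-2}$;

(b) $\operatorname{osc}(g)^2\le(\kappa/\delta)\sum_x y_n^0(x)\operatorname{Var}_{Q_n^0(x,\cdot)}(g)$ for all $n$ and $g:\mathcal X_n\to\mathbb R$;

(c) $v_{y^0}(A)\le\frac12\varphi(z_{y^0}(A))+\delta z_{y^0}(A)$ for all $A$.

A *state-blind* policy activates each agent with a fixed probability, and satisfies (c) automatically. Conditions (a) and (b) hold with $\kappa=O(1)$ if, for example, $Q_n^0=I+\delta G_n$ with $G_n$ in a fixed finite family of irreducible generators. Thus an agent may take as long to mix as it waits between services, and one activation may affect many later ones. Fresh states may be arbitrarily numerous and arbitrarily rare.

Throughout, $C_0$ is a sufficiently large absolute constant, $N\ge2$, and
$$\theta=C_0(\kappa^3\delta)^{1/4}\ln N.\tag{6}$$
We assume that Assumption 1 holds, $\theta\le1/10$, and $T\ge N^{11}$. For fixed $M$ and $\kappa$ with $\delta=O(1/N)$, we have $\theta=O(N^{-1/4}\log N)$.

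**Theorem 1.** *For every $M\ge1$, the following hold, with inequalities between occupancies read entrywise.*

*(i) The occupancy $\bar y$ of every feasible policy satisfies $(1-3\theta)\bar y\le y$ for some $y\in\mathcal P$.*

*(ii) For every $y\in\mathcal P$, some feasible policy has occupancy $\bar y\ge(1-5\theta)y$. Together with (i), this gives*
$$(1-5\theta)V_P\le\mathrm{OPT}\le V_P/(1-3\theta).$$

*(iii) If every nonzero $\nu_n(c|x)$ is at least $\sqrt{\kappa\delta}$, then $\mathrm{OPT}\ge(1-6\theta)V_W$.*

*Proof.* See Appendix E. □

Parts (i) and (ii) control every agent's reward at once, so they also apply to objectives such as max-min fairness. Part (iii) shows that, in this regime, Whittle's bound can overshoot only because of competition for rare opportunities.

### B. Solution to the Decoupled Problem

We approximate $\mathcal P$ by a linear program in which agents bid for priority classes. Put
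$$\zeta=\frac{\theta}{20\kappa\ln N},\qquad\sigma=\zeta M.$$
Let $J$ be the largest integer with $\psi((J+1)\sigma)\ge\theta/4$. A bid in class $j\le J$ is served with probability $w_j=\psi((j+1)\sigma)$. Class $J+1$ means no bid, and $w_j=0$ for $j>J$.

The variables are $\xi_n(s,j)\ge0$ for $1\le j\le J+1$. They project to
$$y_n(s,1)=\sum_j w_j\xi_n(s,j),\qquad y_n(s,0)=\sum_j(1-w_j)\xi_n(s,j).$$
The program is
$$\max\ r\cdot y\quad\text{s.t.}\quad y\in\mathcal Y,\qquad\sum_{n,s}\xi_n(s,j)\le\frac{\sigma}{1-\theta}\quad(j\le J).\tag{7}$$
It has polynomial size, since $J\le N$. Let $\mathcal L$ be the set of projections of its feasible points. Lemma 3 shows that $y^0\in\mathcal L$. Fix a feasible $\xi^0$ that projects to $y^0$, and an optimal solution $\xi^*$.

**Theorem 2.** *There are fairness multipliers $\lambda_n$, a random price $\Pi\in[0,\infty]$, and solutions $(g_n,h_n)$ of*
$$g_n+h_n(x)=P_n^0h_n(x)+\sum_c\nu_n(c|x)\Big[r_n(s,0)+\mathbb E\big(\alpha_n(s)-\Pi\big)^+\Big],\tag{8}$$
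*where $s=(x,c)$ and the gain index is*
$$\alpha_n(s)=\lambda_n+r_n(s,1)-r_n(s,0)+P_nh_n(s,1)-P_n^0h_n(x),\tag{9}$$
*with the following property. Whenever $\xi_n^*(s,j)>0$,*
$$\Pr(\Pi<\alpha_n(s))\le w_j\le\Pr(\Pi\le\alpha_n(s)).$$
*In particular, across all agents and states, a larger gain never receives a lower priority.*

*Proof.* Take optimal multipliers in (7): $\lambda_n\in\mathbb R$ for the share bounds, $\mu\ge0$ for their sum, and $\mu_j\ge0$ for the classes. Set $\mu_{J+1}=0$. Then $\xi_n^*$ is optimal for the single-agent average-reward problem with reward $r_n+(\lambda_n-\mu)a-\mu_j$.

This problem is communicating, because $\xi_n^0$ induces an irreducible chain (Lemma 1). Its optimality equation therefore has a solution, and optimal occupancies use only maximizing actions [21]. The equation is (8) with the expectation replaced by $F(\alpha_n(s))$, where
$$F(\alpha)=\max_{j\le J+1}\,[w_j(\alpha-\mu)-\mu_j].$$
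The function $F$ is convex, vanishes for $\alpha\le\mu$, and has slopes in $[0,1]$. Let $\Pi$ have the right derivative of $F$ as its distribution function. Then $F(\alpha)=\mathbb E(\alpha-\Pi)^+$, and every maximizing $w_j$ is a subgradient of $F$ at $\alpha$. □

If $\Pi$ is a constant $\mu$, then $\alpha_n-\mu$ is the stationary form of the gain index in [1]. The random price accounts for future opportunities that the agent will lose to competitors.

## IV. Policy Design for Solving (1)–(3)

### A. The Random-Price MGF Policy

Let $\xi=(1-\theta)\xi^*+\theta\xi^0$, with projection $y$ and shares $b_n$. In state $s$, agent $n$ draws its class with probabilities proportional to $\xi_n(s,\cdot)$. Let $f_{n,j}(x)$ be the probability, given $x$, that this class is at most $j$. Put $\tau=\lceil2\kappa\ln N/(\delta\theta)\rceil$.

Divide the horizon into frames with lengths $L\in[N^{11},2N^{11}]$, and run Algorithm 1 in each.

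**Algorithm 1: Random-Price MGF (one frame)**

1. By systematic rounding, draw quotas $q_n\in\{\lfloor b_nL\rfloor,\lceil b_nL\rceil\}$ with $\mathbb Eq_n=b_nL$ and $\sum_nq_n\le ML$. Let $R_n$ denote the unused quota of agent $n$.
2. Put each agent in a *pool*, independently with probability $\theta$. An agent $n$ outside the pool is *admitted* from slot $(n-1)\tau+1$ onward, and is passive before then.
3. At the start of slot $t$, before looking at the fresh states, go to step 6 if any of the following holds:
   - (S1) $t>(1-\theta)L$;
   - (S2) $\sum_{n\text{ admitted}}f_{n,j}(x_n(t))>(j+\frac34)\sigma$ for some $j\le J$;
   - (S3) $R_n=0$ for some agent outside the pool;
   - (S4) fewer than $M$ pool agents have $R_n>0$, and $\sum_nR_n>M(L-t)$.
4. Otherwise, $t$ is an *auction slot*. The admitted agents draw classes. Sort the bidders by increasing class, then decreasing gain, then agent number. Activate each of the first $M$ with probability $\min\{1,w_j/W\}$, where $j$ is its class. Here $W$ is its probability of being among the first $M$, given all persistent states and its own fresh state and class.
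5. Give unused channels to pool agents with $R_n>0$, as far as possible. Return to step 3 for the next slot.
6. Use the remaining slots to serve every remaining quota exactly.

The number $W$ is a tail probability of a sum of independent Bernoulli variables, so it is computable in polynomial time. The thinning in step 4 makes each agent's dynamics insensitive to the current load. This is why no attractor condition is needed.

### B. Optimality Gap of Algorithm 1

**Theorem 3.** *Algorithm 1 runs in polynomial time, satisfies (2) and (3), and earns at least $(1-6\theta)\,\mathrm{OPT}$. On every sample path, it activates agent $n$ at least $\lfloor\beta_nL\rfloor$ times in each frame of length $L$.*

*Proof.* See Appendix E. □

### C. Online Learning

As in [1], suppose the problem is repeated for $K$ episodes with unknown dynamics and mean rewards. Observed rewards lie in $[0,1]$. Let $S=\max_n|\mathcal S_n|$.

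**Corollary 1.** *Suppose that $y^0$ is state-blind with known shares, $\kappa$ is known, and $\theta\le1/20$. There is a polynomial-time learner that satisfies (2) and (3) in every episode, and whose expected episode values $V_k$ satisfy*
$$\sum_{k=1}^K\big[(1-17\theta)\mathrm{OPT}-V_k\big]\le\mathrm{poly}(N,S,T)\cdot\tilde O(K^{2/3}).$$

*Proof.* This is a standard explore-then-commit argument. See Appendix F. □

## V. Suboptimality of Constant-Price Indices

Take $M=1$ and $N$ identical agents, with $\beta_n=1/N$ and $\delta=2/N$. Each agent has a battery $x\in\{0,1\}$, initially full. Its fresh state is $c=1$ with probability $1/N$, $c=2$ with probability $\ln(3/2)/N$, and $c=0$ otherwise.

Activation in state $(1,1)$ earns 1 and empties the battery. Activation when $c=2$ earns $r_2\in(1/2,1)$ and uses no energy. All other rewards are zero. An empty battery refills with probability $1/N$ per slot, and there are no other transitions.

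We consider the Whittle index policy and the stationary MGF policy with the optimal multipliers of Whittle's relaxation. Both activate an agent of highest index in every slot and break ties uniformly. By symmetry, both are exactly fair.

**Theorem 4.** *For large $N$, this instance is indexable and satisfies Assumption 1 with $\kappa=20$. If $r_2=0.55$, constant-price MGF earns at most $0.96\,\mathrm{OPT}$. If $r_2=0.95$, the Whittle index policy earns at most $0.96\,\mathrm{OPT}$. In both cases, Algorithm 1 earns $(1-o(1))\,\mathrm{OPT}$.*

*Proof.* See Appendix G. □

## VI. Conclusion

When fairness keeps every share small, an RMAB satisfying Assumption 1 is asymptotically solvable even with one channel. The Poisson relaxation gives its value, and gain indices under a random price give its priorities.

We do not claim that the exponent $1/4$ or the horizon bound is sharp. The guarantee is for Algorithm 1 with its safeguards, and is not proved for the bare priority rule. Assumption 1 also excludes opportunities that are both rare and persistent. Finding the limit in that case remains open.

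## Appendix A: Notation and Mixing

Write $\Lambda=\ln N$, $\bar p=\kappa\delta/\theta$, and $B=4\bar p/\theta$. Equation (6) gives
$$B=\frac{1600\,\zeta^2}{C_0^4\Lambda^2}.\tag{10}$$
Since $C_0$ is large, $\delta\ge1/N$, and $\theta\le1/10$, the number $N$ is large. We also have
$$\theta\ge8N^{-1/4},\quad\kappa\le N^{1/3},\quad\tau\le N^2,\quad\Lambda/\zeta\le N,\quad\delta\le\bar p\le B\le\zeta^2/\Lambda^2.$$
We use these bounds without comment. We also use that $\mathrm{Bern}(p)$ is stochastically dominated by $\mathrm{Poi}(p/(1-\epsilon))$ when $p\le\epsilon<1$.

**Lemma 1.** *Let $y\in\mathcal Y$ satisfy $y\ge\theta y^0$, and let $Q_n$ be its kernels on $\mathcal X_n$. Then $y_n(x)\ge\theta/\kappa$, and the activation probability $p_n(x)$ in every persistent state is at most $\bar p$. Moreover,*
$$\operatorname{osc}(Q_n^kg)\le d_k\operatorname{osc}(g),\qquad d_k^2=\min\{1,(\kappa/\theta)e^{-4\delta\theta k/\kappa}\},$$
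*where $d_\tau\le N^{-3}$ and $\sum_{k\ge0}d_k\le2\tau$.*

*Proof.* The first two claims follow from Assumption 1(a) and the cap on shares.

Drop the subscript $n$. We have $y(x)Q(x,x')\ge\theta y^0(x)Q^0(x,x')$, so
$$\begin{aligned}\operatorname{Var}_y(g)-\operatorname{Var}_y(Qg)&=\sum_{x,x'}y(x)Q(x,x')\big(g(x')-Qg(x)\big)^2\\&\ge\theta\sum_xy^0(x)\operatorname{Var}_{Q^0(x,\cdot)}(g)\ \ge\ \frac{4\delta\theta}{\kappa}\operatorname{Var}_y(g).\end{aligned}$$
The last step uses Assumption 1(b) and $\operatorname{Var}_y(g)\le\operatorname{osc}(g)^2/4$. Iterate, and apply $\operatorname{osc}(h)^2\le4(\kappa/\theta)\operatorname{Var}_y(h)$ to $h=Q^kg$. A Markov kernel never increases oscillation, which gives the minimum with 1.

Finally, $d_\tau^2\le N\cdot N^{-8}$, and the geometric tail $\sum_{k\ge\tau}d_k$ is at most $\tau$. □

## Appendix B: Every Policy Nearly Satisfies the Poisson Constraints

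**Lemma 2.** *If $\bar y$ is the occupancy of a feasible policy, then some $y'\in\mathcal P(\zeta)$ satisfies $y'\ge(1-\theta)\bar y$.*

*Proof.* **Step 1: making the occupancy stationary.** Start agent $n$ from the law of $x_n(T+1)$, and run the reference policy until it reaches $x_n(1)$. By Lemma 1, each block of $\tau$ steps ends there with probability at least $1/(2\kappa)$. The expected length of this path is therefore at most $2\kappa\tau$. Adding its expected state-action counts, divided by $T$, to $\bar y_n$ gives a measure that satisfies (4).

To these normalized counts, add a multiple of a stationary occupancy of the always-active or always-passive policy. Choose it so that the active fraction of the sum equals the share of $y_n^0$, and call the sum $e_n$. That share lies in $[N^{-2},1/2]$, so the mass grows by a factor of at most $N^2$. Hence the total mass satisfies
$$|e_n|\le2N^2\kappa\tau/T\le\delta\theta/\kappa.$$
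Define
$$y_n'=(1-\theta)(\bar y_n+e_n)+\big(\theta-(1-\theta)|e_n|\big)y_n^0.$$
This has mass one, satisfies (4), and has the same share as $(1-\theta)\bar y_n+\theta y_n^0$. Therefore $y'\in\mathcal Y$, and
$$y'\ge(1-\theta)\bar y+\tfrac\theta2y^0.\tag{11}$$

**Step 2: checking (5).** Fix $A$, and write $\bar z,z_0,z'$ for its masses under $\bar y,y^0,y'$. Call agent $n$ *heavy* if, for some $x$, the probability given $x$ that $(n,(x,c))\in A$ exceeds $\zeta/4$. Call the other agents *light*.

By (11), each heavy agent contributes at least $\zeta\theta/(8\kappa)$ to $z'$. Each has share at most $\delta$. The heavy agents therefore contribute at most $8\bar pz'/\zeta\le\zeta z'/5$ to $v_{\bar y}(A)$.

Given the past and the current persistent states, the light agents fall in $A$ independently, each with probability at most $\zeta/4$. At most $M$ of them are served. By Poisson domination and Jensen's inequality, they contribute at most
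$$\varphi\big(\bar z/(1-\zeta/4)\big)\le\varphi(\bar z)+\zeta\bar z/2.$$

The measures $e_n$ have the correct conditional law of $c$, and $e_n(x)\le\delta\theta\,y_n^0(x)$. They contribute at most $\delta\theta z_0$. Adding these terms and using Assumption 1(c),
$$v_{y'}(A)\le(1-\theta)\varphi(\bar z)+\tfrac\theta2\varphi(z_0)+\big(\tfrac\zeta2+\tfrac\zeta5\big)z'+2\delta\theta z_0.$$
By (11), concavity, and $\varphi(0)=0$, the first two terms sum to at most $\varphi(z')$. The last term is at most $4\delta z'\le0.3\zeta z'$. □

## Appendix C: The Linear Program Approximates the Relaxation

**Lemma 3.** *(a) If $y\in\mathcal P(\zeta)$, then $(1-\theta)y+\theta y^0\in\mathcal L$. In particular, $y^0\in\mathcal L$.*

*(b) If $y\in\mathcal L$, then some $y'\in\mathcal P$ satisfies $y'\ge(1-\theta)y$.*

*Proof.* Define
$$\Phi(z)=\int_0^zw_{\lceil(1-\theta)u/\sigma\rceil}\,du.$$
This is the service obtained by placing mass $z$ in the best available classes.

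**Step 1: a description of $\mathcal L$.** We claim that $y\in\mathcal Y$ belongs to $\mathcal L$ if and only if
$$v_y(A)\le\Phi(z_y(A))\quad\text{for all }A.\tag{12}$$
Necessity is clear. For sufficiency, fix the masses $z_y(\{i\})$ of the pairs $i=(n,s)$. The service vectors obtainable within the class capacities form a compact, convex, downward-closed subset of the nonnegative orthant. If $v_y$ were outside it, some weights $\omega_i\ge0$ would separate them.

Fill the classes in decreasing order of $\omega_i$. The resulting weighted service is
$$\int_0^\infty\Phi\big(z_y(\{\omega>u\})\big)\,du\ \ge\ \int_0^\infty v_y(\{\omega>u\})\,du=\sum_i\omega_iv_y(\{i\}).$$
This contradicts separation.

**Step 2: estimates for $\Phi$.** We use three elementary bounds:
$$M-\varphi(z)\le M\psi(z),\qquad1-\psi(z)\le z/M,\qquad\psi(z)\le2^Me^{-z/2}.$$
The third gives $(J+1)\sigma\le2M\ln(8/\theta)\le M\Lambda/2$. Thus $J+1\le\Lambda/\zeta$, and the total capacity $Z=J\sigma/(1-\theta)$ is at most $M\Lambda$.

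By the maximality of $J$, we have $\varphi(M\Lambda)\ge\varphi((J+2)\sigma)\ge M(1-\theta/4)$. Concavity then gives
$$\varphi(z)\ge z/(2\Lambda)\qquad(z\le Z).\tag{13}$$

For $u\le Z$, the integrand of $\Phi$ lies between $\psi((1-\theta)u+2\sigma)$ and $\psi((1-\theta)u)$. For all $z,h\ge0$,
$$\varphi(z)+\varphi(h)-\varphi(z+h)\le\min(z,h)\big(1-\psi(z+h)\big)\le2zh/M.$$
Taking $h=2\sigma$, we obtain
$$\Phi(z)\ge\varphi(z+2\sigma)-\varphi(2\sigma)\ge\varphi(z)-4\zeta z\qquad(z\le Z).\tag{14}$$
The bounds on the integrand also give
$$\Phi(Z)\ge\frac{\varphi((J+2)\sigma)-2\sigma}{1-\theta}\ge M,\qquad(1-\theta)\Phi(z)\le\varphi((1-\theta)z)\quad(z\ge0).\tag{15}$$

**Step 3: part (a).** Let $y'=(1-\theta)y+\theta y^0$. Fix $A$, with masses $z,z_0,z'$ under $y,y^0,y'$. Assumption 1(a) gives $z_0\ge z'/\kappa$, so $\varphi(z_0)\ge\varphi(z')/\kappa$. By concavity,
$$v_{y'}(A)\le(1-\theta)\varphi(z)+\tfrac\theta2\varphi(z_0)+\zeta z'\le\Big(1-\frac{\theta}{2\kappa}\Big)\varphi(z')+\zeta z'.$$
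If $z'\le Z$, then (13) bounds this by $\varphi(z')-4\zeta z'$, which is at most $\Phi(z')$ by (14). If $z'>Z$, then $v_{y'}(A)\le M\le\Phi(z')$ by (15). This proves (12). Taking $y=y^0$ shows that $y^0\in\mathcal L$.

**Step 4: part (b).** Let $y^b$ be a stationary occupancy of the state-blind policy with the same shares as $y$. Then $v_{y^b}(A)\le\delta z_{y^b}(A)$. By (12) and (15), the mixture $(1-\theta)y+\theta y^b$ belongs to $\mathcal P$. □

## Appendix D: Analysis of Algorithm 1

**Lemma 4.** *Run Algorithm 1 with any feasible point of (7) in place of $\xi^*$, and let $y^*$ be its projection. From any initial states, the algorithm respects the budget and serves every quota exactly. Its occupancy in each frame is at least $(1-4\theta)y^*$.*

*Proof.* **Step 1: feasibility.** At the start of every slot up to and including the stop,
$$\sum_nR_n\le M(L-t+1).$$
This holds initially. In an auction slot, (S4) fails. So either all $M$ channels are used, or the inequality required for the next slot already holds. By (S3) and step 5, no quota is exceeded.

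At the stop, at least $\theta L\ge\delta L+1\ge\max_nR_n$ slots remain. Write the remaining quotas consecutively into an array with $M$ rows and one column per remaining slot, filling one row after another. No agent appears twice in a column, so step 6 is possible. This argument makes no use of the dynamics.

**Step 2: exact marginals.** By Lemma 1 and $w_J\ge\theta/4$, we have $f_{n,j}\le B$. In an auction slot, consider a bidder in class $j$. The number of other bidders in classes at most $j$ is dominated by a Poisson variable of mean
$$\frac{(j+3/4)\sigma}{1-B}\le(j+1)\sigma,$$
because $B(J+1)\le1/4$. Hence $W\ge w_j$, and the bidder is activated with probability exactly $w_j$.

Thus, given the entire past, each admitted agent follows the stationary policy $y_n$ in every auction slot. For the analysis, define an *extended process* in which the agents outside the pool continue to be admitted and to follow $y_n$ after the stop, ignoring the budget. In this process, each such agent is a Markov chain, with kernel $P_n^0$ before admission and $Q_n$ afterwards. The chains are dependent.

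**Step 3: concentration.** Condition on the pool and the quotas.

**Lemma 5.** *Fix a slot $t$ and functions $f_n:\mathcal X_n\to[0,B]$ for the agents admitted by then. Let $Y=\sum_nf_n(x_n(t))$, and let $m$ be its mean in the extended process. Let $I_t$ indicate that all slots before $t$ are auction slots. For $0<\gamma\le\zeta$,*
$$\mathbb E\big[I_t\,e^{\gamma Y/(MB)}\big]\le\exp\Big(1+\frac{(\gamma+\gamma^2)m}{MB}\Big).\tag{16}$$

*Proof.* Using the chain of agent $n$ in the extended process, put
$$H_{n,u}(x)=\mathbb E\big[e^{\gamma f_n(x_n(t))/B}\mid x_n(u)=x\big]\ge1.$$
Consider an auction slot $u<t$, and condition on the past and the current persistent states. Write $H_n=H_{n,u+1}$ and
$$\rho_n=\frac{P_nH_n(s_n,1)}{P_n^0H_n(x_n)},\qquad\epsilon_n=\mathbb E[a_n(\rho_n-1)].$$
By Step 2, $H_{n,u}(x_n)=P_n^0H_n(x_n)\,(1+\epsilon_n)$.

Given the fresh states and actions, the transitions are independent. Jensen's inequality gives
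$$\mathbb E\prod_nH_n(x_n(u+1))^{1/M}\le\prod_n\big(P_n^0H_n(x_n)\big)^{1/M}\ \mathbb E\prod_{n:a_n=1}\rho_n^{1/M}.$$
The last product has at most $M$ factors. Pad it with ones and apply the inequality of arithmetic and geometric means:
$$\mathbb E\prod_{n:a_n=1}\rho_n^{1/M}\le1+\frac1M\sum_n\epsilon_n\le\exp\Big(\frac1M\sum_n\epsilon_n\Big).$$

For agents not yet admitted, $\epsilon_n=0$. For the others, Lemma 1 gives $|\epsilon_n|\le2\gamma d_{t-u-1}\,p_n(x_n)\le1/2$. In particular, $\epsilon_n\le\ln(1+\epsilon_n)+\epsilon_n^2$. The probabilities $p_n(x_n)$ of the admitted agents are at most $\bar p$, and they sum to at most $M$ by Step 2 and the budget. Consequently,
$$\mathbb E\prod_nH_{n,u+1}(x_n(u+1))^{1/M}\le\exp\big(4\bar p\gamma^2d_{t-u-1}^2\big)\prod_nH_{n,u}(x_n(u))^{1/M}.$$

The indicator $I_{u+1}\le I_u$ is determined at the start of slot $u$, so we may multiply by it and iterate over $u$. The accumulated exponent is at most $8\bar p\zeta^2\tau\le1$. Finally, convexity and $e^\gamma-1\le\gamma+\gamma^2$ give
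$$H_{n,1}(x_n(1))\le\exp\big((\gamma+\gamma^2)\,\mathbb Ef_n(x_n(t))/B\big).$$
This proves (16). □

If $m\le M\Lambda$, take $\gamma=\zeta/(8\Lambda)$. By (10), for large $C_0$,
$$\Pr(I_t=1,\ Y>m+\sigma/4)\le\exp\Big(1-\frac{\zeta^2}{64\Lambda B}\Big)\le N^{-20}.\tag{17}$$
By the usual Chernoff argument, the same tail bound holds for any sum of independent $[0,B]$ variables with mean at most $M\Lambda$.

**Step 4: early stopping is unlikely.** Let $m_{n,j}=\sum_xy_n(x)f_{n,j}(x)$. The constraints in (7) give $\sum_nm_{n,j}\le j\sigma/(1-\theta)$. Apply the Chernoff bound to the random pool. Except with probability $(J+1)N^{-20}$,
$$\sum_{n\notin\text{pool}}m_{n,j}\le(j+\tfrac14)\sigma\quad(j\le J),\qquad\sum_{n\notin\text{pool}}b_n\le(1-\tfrac\theta2)M.\tag{18}$$
Fix such a pool.

At any time, at most one admitted agent has made fewer than $\tau$ steps under $Q_n$. By Lemma 1, the sum in (S2) therefore has mean at most $(j+\frac14)\sigma+2B\le(j+\frac12)\sigma$ in the extended process. By (17), (S2) causes a stop with probability at most $LJN^{-20}$.

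For $n$ outside the pool, let $D_n(t)$ count its activations through slot $t$ in the extended process. Lemma 1 gives $|\mathbb ED_n(t)-b_nt|\le(N+2)\tau$. It also shows that each increment of the Doob martingale of $D_n(t)$ has range at most $1+2\tau$. Use Azuma's inequality and a union bound, with $L\ge N^{11}$ and $\tau\le N^2$. Except with probability $2NLe^{-N/18}$,
$$|D_n(t)-b_nt|\le L/N^3\quad\text{for all such }n\text{ and all }t\le L.\tag{19}$$

Suppose that (19) holds and $t\le(1-\theta)L$. Since $b_n\ge\theta N^{-2}$, we have $D_n(t-1)<b_nL-1<q_n$, so (S3) fails. If fewer than $M$ pool agents have unused quota, then
$$\sum_nR_n\le M(\delta L+1)+(1-\tfrac\theta2)M(L-t+1)+N+L/N^2\le M(L-t).$$
The last step uses $L-t+1\ge\theta L$ and $\theta^2\ge4\delta\ge4/N$. So (S4) fails as well.

Altogether, the probability of stopping before (S1) applies is at most $N^{-3}$.

**Step 5: occupancy.** For $N\tau<t\le(1-\theta)L$, Lemma 1 and Step 4 give
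$$\Pr\big(n\notin\text{pool},\ t\text{ is an auction slot},\ x_n(t)=x\big)\ge(1-\theta)y_n(x)-2N^{-3}.$$
On this event, the fresh state and action have their conditional law under $y_n$. Since $y_n(x)\ge\theta/\kappa\ge1/N$, averaging over the frame gives an occupancy of at least $(1-3\theta)y\ge(1-4\theta)y^*$. □

## Appendix E: Proofs of Theorems 1 and 3

Let $\bar y$ be the occupancy of a feasible policy. Lemmas 2 and 3(a) give a point of $\mathcal L$ that dominates $(1-2\theta)\bar y$. Applying Lemma 3(b) to this point proves Theorem 1(i).

The same point shows that (7) has value at least $(1-2\theta)\mathrm{OPT}$. By Lemma 4, Algorithm 1 earns at least $(1-4\theta)(1-2\theta)\mathrm{OPT}$. Its expected shares are exactly $b_n\in[\beta_n,\delta]$, and $q_n\ge\lfloor\beta_nL\rfloor$. This proves Theorem 3.

Since $\mathcal P\subseteq\mathcal P(\zeta)$, Lemmas 3(a) and 4 prove Theorem 1(ii).

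For (iii), let $y$ attain $V_W$ and put $y'=(1-\theta)y+\theta y^0$. Every possible state has mass at least $(\theta/\kappa)\sqrt{\kappa\delta}$ under $y'$. It is therefore activated with probability at most $\sqrt{\kappa\delta}/\theta\le\zeta$. So $y'\in\mathcal P(\zeta)$, and Lemmas 3(a) and 4 give $\mathrm{OPT}\ge(1-4\theta)(1-\theta)^2V_W$. □

## Appendix F: Proof of Corollary 1

For $K_0=\lceil K^{2/3}\rceil$ episodes, use the state-blind reference policy, with systematic sampling to respect the budget. Round each observed reward randomly to $\{0,1\}$, preserving its mean.

By Lemma 1, every block of $\tau+1$ slots ends with a sample of any given $(n,x,a)$ with conditional probability at least $N^{-3}$. With probability at least $1-1/K$, we therefore obtain $K_0$ samples of each triple, and every empirical law of (fresh state, reward, next persistent state) has total variation error at most $\eta=\tilde O(\sqrt{S/K_0})$. If $\eta>N^{-5}$, then $K$ is polynomially bounded and the claim is trivial.

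Estimate $\nu_n$ and $P_n(\cdot|s,1)$ from the active samples, $P_n^0$ from the passive samples, and rewards by empirical means. The rows of the reference kernel change by at most $\eta$. Its stationary law then changes by at most $\eta\sum_kd_k\le2\tau\eta$. The sum in Assumption 1(b) changes by $O(\tau\eta)\operatorname{osc}(g)^2$. So the estimated model satisfies Assumption 1 with $2\kappa$, and its parameter in (6) is $\hat\theta=2^{3/4}\theta$.

In the remaining episodes, run Algorithm 1 for the estimated model. Agents do not bid in states of estimated probability zero. If the required programs are infeasible, keep the reference policy. Step 1 of Lemma 4 ensures feasibility under any dynamics.

Coupling the two models slot by slot shows that the value of any policy differs between them by $O(N^2T\eta)$. Apply this first to Algorithm 1 for the true model, which is also feasible in the estimated model. It shows that the estimated optimum is at least $(1-6\theta)\mathrm{OPT}-O(N^2T\eta)$. Apply it next to the learned policy. Its true value is at least
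$$(1-6\hat\theta)(1-6\theta)\mathrm{OPT}-O(N^2T\eta)\ge(1-17\theta)\mathrm{OPT}-O(N^2T\eta).$$
Exploration and the failure event cost at most $N(K_0+1)$. Summing over episodes proves the claim. □

## Appendix G: Proof of Theorem 4

**Assumption 1.** Let the reference policy activate with probability $1/4$ when $c=1$, and never when $c=2$. When $c=0$, let it activate with the probability, at most $\delta$, that makes the share $1/N$.

The battery is then empty with stationary probability $1/5$, which gives (a). The term $x=0$ in (b) is at least $\operatorname{osc}(g)^2/(10N)$, which gives (b) with $\kappa=20$. The states with $c=1$ have total mass one, and $z/4\le\varphi(z)/2$ on $[0,1]$. This gives (c). The claim about Algorithm 1 now follows from Theorem 3.

**The two indices.** An optimal solution of Whittle's relaxation serves every rewarding state, which uses total share $1/2+\ln(3/2)<1$. It randomizes in the states with $c=0$ to complete the shares. Complementary slackness forces the net price to be zero.

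At a constant net price $p\in[0,1]$, the Bellman equation gives $h(1)-h(0)=(1-p)/2$. The gain net of the price is $(1-p)/2$ in state $(1,1)$, is $r_2-p$ when $c=2$, and is $-p$ elsewhere. All states are active for $p<0$, and all are passive for $p>1$.

So the agent is indexable, and the two rewarding opportunities have Whittle indices $1$ and $r_2$. Their gains at price zero are $1/2$ and $r_2$. The Whittle policy therefore prefers state $(1,1)$, while constant-price MGF prefers $c=2$.

**Their values.** Let $m_t$ be the fraction of full batteries. A battery is emptied in slot $t$ with conditional probability $k(1-e^{-m_t})+O(1/N)$, where $k=1$ for the Whittle policy and $k=2/3$ for MGF. Hence
$$\mathbb E[m_{t+1}-m_t\mid m_t]=\frac{1-m_t-k(1-e^{-m_t})}{N}+O(N^{-2}),$$
and the increment has second moment $O(N^{-2})$. The numerator has slope at most $-1$ and a unique root $m^{(k)}$. Therefore
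$$\mathbb E(m_{t+1}-m^{(k)})^2\le(1-2/N)\,\mathbb E(m_t-m^{(k)})^2+O(N^{-2}),$$
and the time-averaged squared deviation tends to zero.

The roots are $m^{(1)}=0.5671\ldots$ and $m^{(2/3)}=0.6733\ldots$. The limiting values are $1-m^{(1)}+r_2e^{-m^{(1)}}/3$ for the Whittle policy and $1-m^{(2/3)}+r_2/3$ for MGF:

| $r_2$ | Whittle index | Constant-price MGF |
|---|---|---|
| 0.55 | 0.5368 | 0.5100 |
| 0.95 | 0.6125 | 0.6433 |

Both policies are feasible, so OPT is at least the larger entry in each row, up to $o(1)$. In each row, the smaller entry is less than $0.96$ times the larger. □
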